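# Vacancies and the limits of Pfaffian orientation – How many Pfaffians are needed to count weighted near-perfect matchings of the square lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geiger, Knebel, and Frey extended Pfaffian orientations to certain networks of odd size, on which one antisymmetric matrix counts all near-perfect matchings. They proposed carrying this method over to two-dimensional lattices. Here we determine the cost of doing so on the $L\times L$ square lattice with $S=L^2$ nodes, for formulas that hold for all edge weights. For odd $L$, the number of orientations needed lies between $S/16-O(\sqrt S)$ and $S/4$. For $t$ vacancies, with $t\equiv L \pmod 2$, it is $(\Theta(S/t))^t$. Both statements remain true if signs are replaced by arbitrary complex factors. We then admit matrices of any size that depend affinely on the weights, with each weight occurring a bounded number of times. Even then, $\Omega(S/\log S)$ matrices are needed to resolve the position of one vacancy, and $\Omega(S/\log^2S)$ Pfaffians are needed for the total partition function. The proof constructs a planar interferometer in which $O(\log S)$ edges distinguish $\Omega(S)$ positions of the vacancy.

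## 1. Introduction

*Dimers on networks of odd size.* Every planar network has an orientation whose Pfaffian counts its perfect matchings with arbitrary edge weights [1]. On a network of odd size, a closest packing of dimers leaves one node vacant. In their study of the antisymmetric Lotka-Volterra equation (ALVE), Geiger, Knebel, and Frey [2] showed that factor-critical coexistence networks have an orientation that is correct for all positions of this vacancy at once. They named the extension to two-dimensional lattices as a direction for further work.

*How far does the method reach?* A single Pfaffian still suffices when vacancies are confined to the boundary of a planar network [3, 4]. In the bulk, one orientation fails because of the classical $K_{3,3}$ obstruction [5]. This leaves open whether a few orientations suffice, as four do for dimers on a torus. One might also hope for a short formula that uses complex phases or auxiliary nodes.

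*Earlier lower bounds.* Junchaya, Miranda, and Lucchesi [6] proved that the number of orientations needed to count perfect matchings is unbounded. Pant and Singh [7] obtained a bound that is exponential in the number of disjoint $K_{3,3}$ obstructions. Packing such obstructions does not help here. One vacancy corresponds to one extra node joined to the whole lattice, and the resulting network has no two disjoint nonplanar subnetworks.

Counting planar matchings with vacancies is computationally hard when the number of vacancies is unrestricted [8] or is a parameter [9]. These results give no unconditional bound on the length of a formula, and they do not apply to one vacancy. For matrices of unrestricted size, Aravind and Joglekar [10] and Hrubeš and Joglekar [11] showed that the permanent is not a single determinant in which every variable occurs few times. Exponential lower bounds are also known for sums of fermionic Gaussian states [12, 13]. They concern a different model, in which a variable labels one fermionic mode rather than a pair.

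*This work: lower bounds for vacancies.* We show that reorienting the square lattice for every set of $t$ vacancies is optimal up to a constant factor per vacancy, even if complex factors are allowed (Theorem 1). With arbitrary auxiliary nodes and couplings, and a bounded number of occurrences of each weight, it remains optimal up to logarithmic factors per vacancy (Theorem 2).

*Origin of the methods.* Theorem 1 uses the substitution and flattening methods for tensor rank [14]. Theorem 2 freezes all but logarithmically many variables, an idea of Nechiporuk [15] that was applied to determinants in [11]. Our Lemma 1 combines a size reduction of the kind given in [10] with a dimension count similar to that in [13]. The main new ingredient is the interferometer of Lemma 2. It is built from nonintersecting paths [16], a Gray code, and planar crossings with negative weights, which are familiar from matchgates [17].

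*Organization of this manuscript.* Section 2 defines the admissible formulas and gives upper bounds. Section 3 states and illustrates the lower bounds. Section 4 contains applications, and Section 5 concludes. The remaining proofs are in the Supplementary Material.

## 2. Vacancies and Pfaffian formulas

### 2.1 Definitions

*Partition functions.* The lattice $\Lambda_L$ has node set $\{0,\dots,L-1\}^2$ and nearest-neighbor edges. A node is *black* if its coordinate sum is even, and *white* otherwise. Each edge $e$ carries an indeterminate weight $x_e$. For a set $T$ of vacancies, put

$$Z_T(x)=\sum_{\substack{\text{perfect matchings}\\ \mu\text{ of }\Lambda_L-T}}\ \prod_{e\in\mu}x_e ,\qquad F_t(x)=\sum_{|T|=t}Z_T(x).$$

We write $Z_v$ for $Z_{\{v\}}$. Throughout, $1\le t\le S$ and $t\equiv L\pmod 2$, so that $F_t\ne0$. We set $\sigma=S/t$. Logarithms have base 2.

*Sub-Pfaffians.* For an antisymmetric matrix $A$, let $A_{\hat U}$ be obtained by deleting the rows and columns in $U$. The Pfaffian is 0 for odd size and 1 for the empty matrix. Define

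$$W_q(A)=\operatorname{span}_{\mathbb C}\{\operatorname{Pf}(A_{\hat U}):|U|\le q\}.$$

For odd size, $W_1(A)$ is spanned by the entries $r_i=(-1)^{i+1}\operatorname{Pf}(A_{\hat i})$ of the adjugate vector used in [2].

We say that $A_1(x),\dots,A_k(x)$ *resolve $t$ vacancies* if

$$Z_T\in W_t(A_1)+\dots+W_t(A_k)\quad\text{whenever }|T|=t. \tag{1}$$

The coefficients may depend on $T$ in any way, but not on $x$.

*Three classes of matrices.* Each of the following classes contains the previous one.

1. An *orientation* is indexed by the lattice nodes. It has entries $c_{uv}x_{uv}$ on edges, with $c_{uv}=-c_{vu}=\pm1$, and zeros elsewhere.
2. A *weighting* has the same form with arbitrary $c_{uv}=-c_{vu}\in\mathbb C$, including zero.
3. A *matrix of read $\rho$* is $A(x)=B+\sum_e x_eR_e$, where $B$ and the $R_e$ are complex antisymmetric matrices of any common size and $\operatorname{rank}R_e\le2\rho$. Here $\rho\ge1$ is an integer.

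The rank condition holds whenever each weight occurs at most $\rho$ times above the diagonal. The third class also covers determinants, through $\det M=\pm\operatorname{Pf}\begin{pmatrix}0&M\\-M^T&0\end{pmatrix}$.

### 2.2 Upper bounds

*One orientation per set of vacancies.* The network $\Lambda_L-T$ is planar, so one orientation gives $Z_T=\pm\operatorname{Pf}(A_{\hat T})$ [1]. Hence $\binom St\le(e\sigma)^t$ orientations resolve $t$ vacancies, and the same number of Pfaffians expresses $F_t$.

*One orientation per face.* Insert a node into a face and join it to all nodes of that face. A Pfaffian orientation of this planar network gives $Z_v$ for every $v$ on the face; compare [3, 9].

For odd $L$, only black nodes have $Z_v\ne0$. They are covered by the outer face and the faces with opposite corners $(2i-1,2j-1)$ and $(2i,2j)$. Thus $(L-1)^2/4+1$ orientations resolve one vacancy.

## 3. Lower bounds

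*Overview of this section.* We first treat matrices supported on the lattice, where many local obstructions add up. We then admit auxiliary nodes, which can couple distant edges and require a different argument.

### 3.1 Orientations and weightings

**Theorem 1.** *The following statements hold both for orientations and for weightings.*

*(a) Let $L\ge5$ be odd. The least number of matrices that resolve one vacancy lies between*

$$m=\left\lfloor\frac{L-1}{4}\right\rfloor^2\qquad\text{and}\qquad\frac{(L-1)^2}{4}+1 .$$

*If (1) is required only at the $m$ sites $(4i+2,4j+2)$ with $0\le i,j<\sqrt m$, the least number is exactly $m$.*

*(b) For $1\le t\le S$ with $t\equiv L\pmod2$, the least number of matrices that resolve $t$ vacancies lies between $(\sigma/512)^t$ and $(e\sigma)^t$.*

*Example of the $3\times3$ lattice.* The left and right neighbors of the center are joined by three paths: through the center, along the top, and along the bottom. These paths form two hexagons and the outer ring. Suppose that an orientation gives equal signs to the two matchings of each hexagon, as it must to count corner vacancies. It then gives opposite signs to the two matchings of the ring, so it miscounts a vacancy at the center.

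Theorem 1(a) says that the repairs of $m$ such defects cannot be shared, although only one vacancy is present at a time. The proof is in Section S2.

### 3.2 Matrices with auxiliary nodes

**Theorem 2.** *Let $1\le t\le S/2$ with $t\equiv L\pmod2$, and let $A_1,\dots,A_k$ be matrices of read $\rho$ and of arbitrary sizes.*

*(a) If they resolve $t$ vacancies, then*

$$k\ge\left(\frac{\sigma}{10^5\,\rho\log\sigma}\right)^t .$$

*(b) If $F_t$ is a linear combination of $\operatorname{Pf}A_1,\dots,\operatorname{Pf}A_k$ with constant coefficients, then*

$$k\ge\left(\frac{\sigma}{10^5\,\rho^2\log^2\sigma}\right)^t .$$

*The two ingredients.* We give numerical values to all weights except those of a few *probe* edges, and then compare dimensions. A single matrix spans little, whatever its size.

**Lemma 1.** *Let $A(x)=B+\sum_e x_eR_e$ be antisymmetric, with $\sum_e\operatorname{rank}R_e\le R$. Then $\dim W_q(A)\le\sum_{i\le q}\binom Ri$.*

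In contrast, the lattice with one vacancy can span all multilinear polynomials in the probes.

**Lemma 2 (interferometer).** *Let $\kappa\ge1$ and let $\ell\ge22\cdot2^\kappa$ be odd. In $\Lambda_\ell$ one can choose $2\kappa$ probe edges, weights in $\{-2,-1,0,1\}$ for all other edges, and $4^\kappa$ sites $v$ not incident with a probe, such that the $Z_v$ are linearly independent polynomials in the probe weights.*

For one vacancy and odd $L\ge45$, the two lemmas immediately give

$$k\ge\frac{4^\kappa}{4\rho\kappa+1},\qquad \kappa=\lfloor\log(L/22)\rfloor. \tag{2}$$

The lemmas and the general case are proved in Sections S3–S5.

*Illustration of the interferometer.* In the description of dimers by paths, a vacancy acts as a magnetic flux $\pi$: paths passing on its two sides acquire opposite signs. We connect each probe to parallel routes whose interference reads one bit of the position of the vacancy. With a Gray code, neighboring positions differ in one bit and need only one route between them. The area is therefore proportional to the number of sites.

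*The logarithm is exact for the frozen lattice.* Put $N=2\kappa$, and call the probe weights $x_1,\dots,x_N$. For $\epsilon\in\{\pm1\}^N$, append a column of ones to $\operatorname{diag}(1+\epsilon_ix_i)$. The maximal minors of this matrix are, up to sign, adjugate entries of a matrix of read 1. They span the products $\prod_i(1+\epsilon'_ix_i)$ for all $\epsilon'$ within Hamming distance 1 of $\epsilon$.

A Hamming code, padded with free coordinates, covers the cube with at most $2^{N+1}/(N+1)$ such balls. For $\rho=1$ and the frozen weights of Lemma 2, the bound (2) is thus attained within a factor of four.

## 4. Applications

### 4.1 The ALVE: measuring a vacancy dynamically

On a factor-critical coexistence network, the kernel of the payoff matrix is spanned by $(Z_v)_v$. The time average of the ALVE therefore equals the distribution of the vacancy [2]. A game that does the same for the square lattice must reuse some weight many times, however many auxiliary strategies it has.

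**Corollary 1.** *Let $L\ge45$ be odd and $\kappa=\lfloor\log(L/22)\rfloor$. Let $A(x)$ have read $\rho$, with the black lattice nodes among its indices. Suppose that, on a nonempty open set of real weights, its kernel is spanned by a single vector whose entries at the black nodes are $Z_v(x)$, not all zero. Then*

$$\rho\ge\frac{4^\kappa-1}{4\kappa}=\Omega(S/\log S).$$

*Proof.* A one-dimensional kernel is spanned by the adjugate vector [2]. Hence $r_vZ_w=r_wZ_v$ holds identically for black nodes, and $r_v=gZ_v$ for one nonzero rational function $g$. The independence in Lemma 2 persists for generic values of the frozen weights. Choose such values for which $g$ also remains defined and nonzero. Then $4^\kappa$ entries $r_v$ are independent, and Lemma 1 gives $4^\kappa\le4\rho\kappa+1$. ∎

### 4.2 Statistical physics: the monomer-dimer model and other lattices

**Corollary 2.** *For each fixed $\rho$, expressing the monomer-dimer partition function $\Xi(x)=\sum_TZ_T(x)$ of $\Lambda_L$ as a linear combination of Pfaffians of read $\rho$ requires $2^{\Omega(S)}$ terms, regardless of the sizes of the matrices.*

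*Proof.* Each $F_t$ is a homogeneous component of $\Xi$. It is therefore a linear combination of at most $S/2+1$ polynomials $\Xi(\lambda x)$, and this rescaling preserves the read. Fix $\sigma_0\ge2$ such that the base in Theorem 2(b) is at least 2 for all $\sigma\ge\sigma_0$. For large $L$ there is an admissible $t$ with $\sigma_0\le S/t\le2\sigma_0$. A formula with $k$ terms then satisfies $k(S/2+1)\ge2^{S/(2\sigma_0)}$. ∎

*Other lattices.* The lower bounds of Theorems 1 and 2 hold for every network that contains $\Lambda_L$ as a spanning subnetwork: set the additional weights to zero. An example is the $L\times L$ triangular lattice.

## 5. Summary and conclusion

*Summary.* On the odd square lattice, the single orientation of [2] must be replaced by a number of orientations proportional to the area. Complex factors save at most a constant factor. Auxiliary nodes save at most logarithmic factors, as long as the read is bounded.

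*Scope and outlook.* These bounds concern formulas with variable edge weights. They do not exclude special formulas for uniform weights. We have not determined the constant between $1/16$ and $1/4$ in Theorem 1(a). We also do not know whether the logarithms in Theorem 2 are necessary when all weights are variable.

---

# Supplementary Material

## S1. Dividing the lattice among $t$ vacancies

*Statement.* If $\sigma\ge400$, there is an odd $\ell$ with

$$\sqrt\sigma/2-2<\ell\le\sqrt\sigma \tag{S1}$$

such that $\Lambda_L$ contains $t$ disjoint translates of $\Lambda_\ell$ whose complement has a perfect matching. We call these translates *active squares*.

*Proof.* Let $h$ be the least integer with $h\ge\sqrt t$ and $h\equiv t\pmod2$. Then $h\le2\sqrt t$, directly for $t\le3$ and from $h<\sqrt t+2$ otherwise. The largest odd $\ell\le L/h$ satisfies (S1).

Divide an $h\ell\times h\ell$ corner of the lattice into $h^2$ squares, and list them along a snake so that consecutive squares are adjacent. Make the first $t$ active. The others are even in number and pair up into $\ell\times2\ell$ rectangles. The remaining margin has even width $L-h\ell$, so it consists of two rectangles with an even side. All these rectangles have perfect matchings. ∎

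## S2. Proof of Theorem 1

The upper bounds were proved in Section 2.2.

### S2.a Set-up of the proof

*Blocks.* Let $\ell\ge5$ be odd and $m=\lfloor(\ell-1)/4\rfloor^2$. In $\Lambda_\ell$, consider the $m$ disjoint blocks

$$(4i,4j)+\{1,2,3,4\}\times\{1,2,3\},\qquad 0\le i,j<\sqrt m .$$

We use coordinates relative to $(4i,4j)$. The *site* of the block is $(2,2)$. The nodes $(1,2)$ and $(3,2)$ are joined by three paths of even length:

- $\pi_0$, through the site;
- $\pi_1$, through $(1,3),(2,3),(3,3)$;
- $\pi_2$, through $(1,1),(2,1),(3,1)$.

Call $\pi_a\cup\pi_b$ the cycle of type $ab$. A *pattern* chooses type 12 in exactly one block, and type 01 or 02 in each other block. Its vacancy is the site of the block of type 12.

*Every pattern can be completed.* We claim that the nodes outside the chosen cycles and the vacancy have a perfect matching. In a block of type 01 or 02, the six remaining nodes form a path. In the block of type 12, match $(4,2)$ to $(4,3)$, and $(4,1)$ to $(4,0)$.

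The last of these nodes has absolute coordinates $(4i+4,4j)$. Its row meets no block, and its removal splits that row into two segments with even numbers of nodes. The rest of column 0 also consists of two even segments. In every other row, the nodes outside column 0 and the blocks form one even segment. This proves the claim. Fix one completion for each pattern.

*Coefficients on one cycle.* Fix a weighting, and traverse each $\pi_a$ from $(1,2)$ to $(3,2)$. Let $\alpha_a$ be the product of the factors $c_{uv}$ on the odd-numbered steps, and $\beta_a$ the product on the even-numbered steps.

Label each of the two perfect matchings of $\pi_a\cup\pi_b$ by the index of the path whose edge covers $(1,2)$. An even cycle with consecutively numbered nodes has Pfaffian $\pm(A_{12}A_{34}\cdots-A_{23}A_{45}\cdots A_{2h,1})$. Reversing $\pi_b$ reverses equally many edges in both matchings. Up to a common sign, their two coefficients therefore form the vector

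$$u_{ab}=\alpha_a\beta_b\,e_a-\alpha_b\beta_a\,e_b\in\mathbb C^3, \tag{S2}$$

where $e_0,e_1,e_2$ is the standard basis. The corresponding vector for the partition function is $w_{ab}=e_a+e_b$. We need two facts.

**(i)** The three vectors $w_{ab}$ are independent, whereas the three vectors $u_{ab}$ span at most two dimensions. For the second assertion, the vectors $\beta_be_a-\beta_ae_b$ all vanish if $\beta=0$. Otherwise they lie in the plane $\sum_a\beta_az_a=0$. The $u_{ab}$ are their images under $\operatorname{diag}(\alpha)$.

**(ii)** Call the weighting *flat* at the block if $u_{01}$ and $u_{02}$ are nonzero multiples of $w_{01}$ and $w_{02}$, respectively. In that case all $\alpha_a,\beta_a$ are nonzero and $\alpha_1/\beta_1=-\alpha_0/\beta_0=\alpha_2/\beta_2$. Thus $u_{12}$ is a multiple of $e_1-e_2$.

*A tensor identity for every pattern.* For a weighting, the monomials of $\operatorname{Pf}(A_{\hat U})$ are matchings that miss exactly $U$. Hence only the terms with $U=T$ matter in (1).

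Give the completing edges weight 1, keep the weights on the chosen cycles, and set all others to zero. Each Pfaffian now factors over the components, up to sign. Comparing coefficients gives

$$\bigotimes_{\text{blocks }i}w_{a_ib_i}=\sum_{j=1}^k\lambda_j\bigotimes_{\text{blocks }i}u^{(j,i)}_{a_ib_i}. \tag{S3}$$

Here $u^{(j,i)}$ belongs to weighting $j$ at block $i$. The scalars $\lambda_j$ may depend on the pattern.

### S2.b One vacancy

Take $\ell=L$, and suppose that $k<m$ weightings satisfy (1) at all $m$ sites. Choose a maximal collection of pairs $(j,i)$ such that weighting $j$ is not flat at block $i$, with no weighting or block used twice. Some block $i_*$ is unused. By maximality, every unpaired weighting is flat at $i_*$.

We now choose a type and a linear functional on $\mathbb C^3$ for each block.

- For a pair $(j,i)$, choose a type $0b$ such that $u^{(j,i)}_{0b}$ is not a nonzero multiple of $w_{0b}$. Choose a functional that vanishes on $u^{(j,i)}_{0b}$ but not on $w_{0b}$.
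- At $i_*$, choose type 12 and the sum of the coordinates.
- At every other block, choose type 01 and the sum of the coordinates.

Apply the tensor product of these functionals to (S3). The left side is nonzero. On the right, each paired weighting is annihilated at its own block, and each unpaired weighting is annihilated at $i_*$ by (ii). This contradiction shows $k\ge m$. One orientation per site attains $m$. ∎

### S2.c Several vacancies

For $\sigma\le512$, the lower bound follows from $k\ge1$. Otherwise use Section S1, fix a perfect matching of the inactive part, and choose a pattern in each active square. Identity (S3) then holds with $mt$ tensor factors.

There are $(m2^{m-1})^t$ choices of patterns. By (i), their left sides are distinct members of a tensor-product basis, so they are independent. Also by (i), all terms contributed by one weighting lie in a fixed space of dimension at most $2^{mt}$. Hence $k\ge(m/2)^t$.

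Finally, (S1) gives $\sqrt m\ge(\ell-3)/4\ge\sqrt\sigma/16$, so $m/2\ge\sigma/512$. ∎

## S3. Proof of Lemma 1

*Changes of basis.* With $\omega=\sum_{i<j}A_{ij}\,e_i\wedge e_j$, the principal sub-Pfaffians of size $2h$ are the coefficients of $\omega^h/h!$. A constant change of basis acts linearly and invertibly on these coefficients. Therefore $W_q(P^TAP)=W_q(A)$ for every constant invertible $P$.

*Reduction of the size.* Let $A$ have size $n$. The common kernel of the $R_e$ has codimension $R_0\le R$. After a change of basis, all dependence on $x$ lies in the upper left $R_0\times R_0$ block. Choose $R'\in\{R_0,R_0+1\}$ with $n-R'$ even; then $R'\le n$. Let $D$ be the constant lower right block of size $n-R'$.

Suppose first that $D$ is invertible or empty. The off-diagonal blocks are constant, so a constant change of basis turns $A(x)$ into $A'(x)\oplus D$, with $A'$ of size $R'$. Sub-Pfaffians of a direct sum factor, and so $W_q(A)\subseteq W_q(A')$.

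*Counting.* The space $W_q(A')$ has generators indexed by subsets $U$ of $\{1,\dots,R+1\}$ with $|U|\le q$ and $|U|\equiv R'\pmod2$. Because of the parity condition, $U$ is determined by $U\cap\{1,\dots,R\}$. There are thus at most $\sum_{i\le q}\binom Ri$ generators.

*Singular $D$.* Replace $D$ by $D+\varepsilon J$, with $J$ invertible and antisymmetric. The bound holds for all but finitely many $\varepsilon$. The coefficients of the sub-Pfaffians are polynomials in $\varepsilon$, so the dimension of their span at $\varepsilon=0$ is at most the generic dimension. ∎

## S4. Proof of Lemma 2

Put $n=2^\kappa$ and $N=2\kappa$, so that $N\le n$. All weights not specified below are zero.

### S4.a From dimers to paths

*Dominoes and arcs.* Outside column 0, pair the nodes of $\Lambda_\ell$ into dominoes $d(i,j)=\{(2i-1,j),(2i,j)\}$, and give their edges weight 1. Regard an edge from the black node of one domino to the white node of another as an arc between them. There are eastward arcs in even rows, westward arcs in odd rows, and vertical arcs in both directions.

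Call the black node $(0,2N)$ the *root*, and join it with weight 1 to the white node of $d(1,2N)$. Match the other nodes of column 0 among themselves by edges of weight 1.

Let the vacancy be the black node of a domino. In a matching, every other domino either uses its own edge or has one incoming and one outgoing arc. Matchings therefore correspond, with their weights, to a directed path from the root to the vacant domino together with directed cycles, all mutually disjoint.

*A directed grid.* Let $\Gamma$ be the grid $\{0,\dots,X-1\}\times\{0,\dots,Y-1\}$, where $X,Y\le9n$, with weighted arcs pointing east and north. Place its node $(p,q)$ at $d(p+1,2N+2q)$. A northward arc passes through the intervening domino, with its weight on the first step and weight 1 on the second.

Choose sources $s_0=(0,0),s_1,\dots,s_N$ from left to right on the bottom line of $\Gamma$. Choose sinks $\tau_1,\dots,\tau_N$ from left to right on its top line. The root feeds $s_0$.

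*Return lanes.* For $1\le i\le N$, put $\nu=N+1-i$. Lane $i$ leaves $\tau_i$ and runs through the dominoes as follows:

1. north to row $2N+2(Y-1)+2\nu$;
2. east to domino column $X+\nu$;
3. south to row $2N+1-2\nu$;
4. west to the column of $s_i$;
5. north to $s_i$.

The rows have the required parities, and the lanes are nested and disjoint. They use at most $10n$ domino columns and rows up to $22n-2$, so they fit into $\Lambda_\ell$. One arc of lane $i$ is the probe, with weight $x_i$. Its other arcs have weight 1.

Let $v$ be a node of $\Gamma$ on neither the top nor the bottom line, and identify it with the black node of its domino. Each lane is used entirely or not at all, and $\Gamma$ is acyclic. Hence

$$Z_v=\sum_{I\subseteq\{1,\dots,N\}}\mathcal P_I(v)\prod_{i\in I}x_i. \tag{S4}$$

Here $\mathcal P_I(v)$ is the total weight of the families of disjoint paths in $\Gamma$ from $\{s_0\}\cup\{s_i\}_{i\in I}$ to $\{v\}\cup\{\tau_i\}_{i\in I}$, with any assignment of endpoints.

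### S4.b The vacancy changes signs along a ray

*Statement.* Form $\Gamma^v$ by negating every northward arc that starts on the horizontal line of $v$, strictly to the left of $v$. Put $\tau_0=v$, and let $M^v_{ij}$ be the total weight of paths from $s_i$ to $\tau_j$ in $\Gamma^v$. Then

$$\mathcal P_I(v)=\det\,(M^v_{ij})_{i,j\in\{0\}\cup I}. \tag{S5}$$

*Proof.* We use the Lindström–Gessel–Viennot lemma [16]. In an acyclic network, the determinant of the path weights is the sum over disjoint path families of their weight times the sign of their endpoint permutation.

Disjoint paths in $\Gamma$ keep their left-to-right order from one horizontal line to the next. Suppose that $h$ paths of a family start to the left of the path ending at $v$. The paths not ending at $v$ reach the top sinks in order. Since $v$ is listed first among the endpoints, the permutation has sign $(-1)^h$.

Each of the $h$ paths on the left uses exactly one negated arc, and no other path uses one. The two signs cancel. ∎

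### S4.c Wiring the grid

*Crossings.* Divide $\Gamma$ into $3\times3$ patches. In each patch, call the midpoints of the four sides its *ports*. Give weight 1 to the arcs along the middle row and middle column, including those that connect neighboring patches. These arcs form horizontal and vertical *wires*.

Add a two-step path from the west port to the north port through the northwest corner, with weights $\alpha-1$ and 1. Add one from the south port to the east port through the southeast corner, with weights $\beta-1$ and 1. The total amplitudes through the patch are then 1 for going straight, $\alpha$ for turning north, and $\beta$ for turning east. We use only $\alpha,\beta\in\{0,\pm1\}$.

*Gray code.* List $\{0,1\}^\kappa$ as $\gamma(0)=0,\gamma(1),\dots,\gamma(n-1)$ so that consecutive words differ in one bit. For $1\le a<n$, let $f(a)$ be the bit that changes at step $a$, and let $g(a)=\pm1$ be its change. Then

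$$\sum_{a'\le a,\ f(a')=i}g(a')=\gamma_i(a). \tag{S6}$$

*Wires.* From left to right, name the vertical wires

$$P_0,\dots,P_N,\quad K_1,\dots,K_{n-1},\quad Q_1,\dots,Q_N.$$

From bottom to top, name the horizontal wires

$$B_1,\dots,B_\kappa,\quad D_0,H_1,D_1,\dots,H_{n-1},D_{n-1},\quad C_1,\dots,C_\kappa.$$

Each list has at most $3n$ members, so $X,Y\le9n$. For $i\ge1$, let $s_i$ be the bottom of $P_i$ and $\tau_i$ the top of $Q_i$. Give weight 1 to the arc from $s_0=(0,0)$ to the bottom $(1,0)$ of $P_0$.

*Turns.* The only nonzero turning amplitudes are the following, for $1\le i\le\kappa$. Unlabeled turns have amplitude 1.

| Channel | Turns | Range |
|---|---|---|
| $0$ | $P_0\to D_b$ | $0\le b<n$ |
| $i$ | $P_i\to B_i\xrightarrow{g(a)}K_a\to C_i\to Q_i$ | $f(a)=i$ |
| $\kappa+i$ | $P_{\kappa+i}\xrightarrow{g(b)}H_b\to Q_{\kappa+i}$ | $f(b)=i$ |

Every wire belongs to exactly one channel.

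*Sites.* Write $K_0=P_N$. For $0\le a,b<n$, let $v(a,b)$ be the west port of the patch where $D_b$ meets the vertical wire immediately after $K_a$. These $4^\kappa$ sites are not incident with probes.

### S4.d Evaluation

Let $v=v(a,b)$. Passing to $\Gamma^v$ negates the northward output of each patch on $D_b$ to the left of $v$, and changes nothing else. The channels stay separate, so $M^v$ is diagonal. Its entry $M^v_{00}$ is 1.

In channel $i\le\kappa$, the route through $K_{a'}$ is negated exactly when $a'\le a$. In channel $\kappa+i$, the route through $H_{b'}$ is negated exactly when $b'>b$, since it then crosses $D_b$ on its source wire. By (S6),

$$M^v_{ii}=\gamma_i(n-1)-2\gamma_i(a),\qquad M^v_{\kappa+i,\kappa+i}=2\gamma_i(b)-\gamma_i(n-1).$$

Equations (S4) and (S5) now give

$$Z_{v(a,b)}=\prod_{i=1}^{N}\bigl(1+M^v_{ii}\,x_i\bigr).$$

For each $i$, the coefficient $M^v_{ii}$ takes two distinct values. The two possible factors therefore form a basis of $\operatorname{span}\{1,x_i\}$. As $(a,b)$ varies, every combination of factors occurs exactly once. The $4^\kappa$ polynomials are thus a basis of the multilinear polynomials in the probes. ∎

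## S5. Proof of Theorem 2

*Freezing the weights.* For $2\le\sigma<10^4$, both bounds follow from $k\ge1$. Otherwise take $\ell$ from Section S1 and put $\kappa=\lfloor\log(\ell/22)\rfloor$. Since $\ell>0.48\sqrt\sigma\ge48$, we have

$$\kappa\ge1,\qquad 4^\kappa>(\ell/44)^2>\sigma/10^4,\qquad 2\kappa\le\log\sigma. \tag{S7}$$

Install the interferometer in each active square. Give weight 1 to a perfect matching of the inactive part, and weight 0 to all remaining edges.

If $T$ contains one site from each active square, then $Z_T$ is the product of the corresponding one-vacancy partition functions. The squares have disjoint sets of probes, so these $4^{\kappa t}$ polynomials are independent.

There are $2\kappa t$ probes. By Lemma 1 with $R=4\rho\kappa t$, each frozen matrix satisfies

$$\dim W_q(A_j)\le(eR/q)^q\qquad(1\le q\le R). \tag{S8}$$

*Part (a).* Relation (1) survives freezing. With $q=t$, we obtain

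$$4^{\kappa t}\le k\,(4e\rho\kappa)^t\le k\,(2e\rho\log\sigma)^t.$$

The claim follows from (S7) and $2e<10$.

*Part (b).* Define $\nabla_v=1-\sum_{e\ni v}x_e\,\partial/\partial x_e$. This operator keeps the monomial of a matching that misses $v$, and annihilates the monomial of a matching that covers $v$. Before freezing, we therefore have

$$Z_T=\Bigl(\prod_{v\in T}\nabla_v\Bigr)F_t\qquad\text{for }|T|=t.$$

The right side is a combination of derivatives of $F_t$ of order at most $t$. Its coefficients involve only the weights of edges incident with $T$. For our sets $T$, none of these edges is a probe, so the coefficients become constants on freezing.

The derivative of a Pfaffian with respect to an entry is, up to sign, the sub-Pfaffian with the two corresponding indices deleted. Since $A_j$ is affine in $x$, every derivative of $\operatorname{Pf}A_j$ of order at most $t$ lies in $W_{2t}(A_j)$. After freezing, all $4^{\kappa t}$ polynomials $Z_T$ thus lie in $\sum_jW_{2t}(A_j)$. With $q=2t$ in (S8),

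$$4^{\kappa t}\le k\,(2e\rho\kappa)^{2t}\le k\,(e\rho\log\sigma)^{2t}.$$

The claim follows from (S7) and $e^2<10$. ∎
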